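# The Energy–Time Limit of Wireless Federated Learning: A Square-Root Law for Channel-Aware Client Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Client sampling and power allocation for wireless Federated Learning (FL) are usually designed by optimizing a convergence bound for one fixed algorithm. This leaves open how much time and energy training really needs. We determine the trade-off between the two, up to universal constants, for non-convex losses and an arbitrary fading distribution, in the power-limited regime with many clients and a high-dimensional model. At high accuracy, the least total transmit energy is of order $dN_0\beta\Delta/(\epsilon^2\sqrt{\tau\bar h})$. Here $\tau$ is the channel gain that a scheduler has time to wait for, and $\bar h$ is the mean gain truncated at $\tau$. Learning therefore collects the square root of the classical multiuser diversity gain $\tau/\bar h$. The lower bound allows arbitrary coding, feedback, local training, and free gradient-norm reports. It is attained by an algorithm in which sampled clients upload reference gradients and all clients send corrections over the air. We also obtain the optimal training time under long-term power constraints, and show that orthogonal uploads cannot reach the limit under any sampling and power policy.**

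## I. Introduction

In Federated Learning (FL), a server trains a model on data held by many clients [1]. When the clients are wireless devices, every update drains a battery, at a cost that varies with the channel. The server must decide who transmits, when, and at what power. The aim is to train as quickly as the clients' power budgets allow.

Sampling probabilities were optimized using gradient norms in [2] and using wall-clock time in [3]. Sampling was combined with power allocation under long-term power constraints in [4]. Xu et al. [5] brought gradient norms, fading, and power constraints together in their PCSPA algorithm. These designs optimize an upper bound for one training rule, and so do not show how far they are from the best possible system.

The wireless channel offers two ways to save energy. Serving each client near the peak of its channel gives multiuser diversity [6]. Letting all clients transmit together computes their sum over the air [7], [8]. The two are in tension, since clients do not peak at the same time.

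Information-theoretic limits for over-the-air convex optimization were derived in [9], [10], and for over-the-air estimation in [11]. These concern channels without fading, and in [9], [10] each transmission encodes one fresh stochastic gradient. Tight non-convex lower bounds are known for a single loss [12] and for sums of individually smooth losses [13]. They count gradient evaluations, whereas a wireless client can evaluate many gradients and encode them in any way before it spends transmit energy.

In this work, we optimize over the training algorithm, the scheduler, and the physical layer together. We make the following contributions:

- We characterize the energy–time trade-off up to constants that do not depend on the fading distribution. At high accuracy, the effective channel gain is the geometric mean of the peak gain and the mean gain. This also gives the optimal training time under long-term power constraints.
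- We give an algorithm that attains the trade-off. It uses probabilistic client sampling only to keep the over-the-air signals small.
- We prove the matching lower bound for all protocols. The same proof shows that orthogonal uploads, as used in [4], [5], need more energy by a factor of order at least $\sqrt{N/\kappa}$, with $N$ clients and diversity gain $\kappa$.

Section II gives the model and the main result. Section III presents the algorithm, and Section IV proves the lower bound. Section V compares the limit with benchmarks, and Section VI concludes.

## II. FL over a Fading Multiple-Access Channel

### A. Learning Model

There are $N$ clients, and client $n$ has a loss $f_n:\mathbb R^d\to\mathbb R$. The global loss is $f=\frac1N\sum_{n=1}^N f_n$. An *instance* is a collection of losses that satisfies the following assumptions.

**Assumption 1** (Smoothness)**.** *Each $\nabla f_n$ is $\beta$-Lipschitz.*

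**Assumption 2** (Bounded gradients)**.** *$\|\nabla f_n(w)\|\le G$ for all $n$ and $w$.*

**Assumption 3** (Initial gap)**.** *$f(0)-\inf f\le\Delta$.*

**Remark 1.** *Clients may compute exact local gradients. These are a special case of the unbiased stochastic gradients in [5], so our lower bound also applies to that model.*

### B. Protocols

A protocol runs for $T$ blocks. Block $t$ has three steps.

1. *Computation.* The clients, in turn, make any number of adaptive calls to their own oracles $w\mapsto(f_n(w),\nabla f_n(w))$.
2. *Control.* The channel power gains $h_t^n$ are revealed. They are independent copies of a non-negative random variable $h$. Each client then sends a free report from an alphabet of size $Q$, such as a quantized gradient norm.
3. *Transmission.* Client $n$ sends $X_t^n\in\mathbb R^d$, and the server receives
$$Y_t=\sum_{n=1}^N\sqrt{h_t^n}\,X_t^n+Z_t,\qquad Z_t\sim\mathcal N(0,N_0I),\tag{1}$$
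with independent noise.

The downlink is free. The gains, the reports, the $Y_t$, and a random seed are therefore public. Each client's actions are arbitrary measurable functions of the public history and its own oracle answers. Each client makes at most $Q/N$ calls in total, whatever the answers.

The output $\hat w$ is a function of the public history. A protocol is *successful* if $\mathbb P(\|\nabla f(\hat w)\|\le\epsilon)\ge1/2$ on every instance. Its *energy* is
$$\mathcal E=\sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\sum_{n=1}^N\|X_t^n\|^2 .$$

### C. Main Result

Fix a sampling probability $q\in(0,1/N]$ and a threshold $\tau>0$ with $\mathbb P(h>\tau)\le q\le\mathbb P(h\ge\tau)$. Define
$$\bar h=\mathbb E\min\{h,\tau\},\qquad \kappa=\frac{\tau}{\bar h}\ge1,\qquad A=\frac{\beta\Delta}{\epsilon^2},\qquad a=\min\Big\{\frac1{\sqrt\kappa},\frac{G}{N\epsilon}\Big\},$$
and
$$T^\circ=\frac{A}{Nq}\min\Big\{\sqrt\kappa,\frac G\epsilon\Big\},\qquad \mathcal E^\circ=\frac{dN_0A\,a}{\bar h}.\tag{2}$$

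**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds for every fading distribution. Suppose that*
$$G^2\ge\beta\Delta,\qquad \epsilon\le c\,\beta\Delta/G,\qquad N\ge\max\{C,\ \kappa\ln(1/q)\}.\tag{3}$$

*(a) Some successful protocol uses at most $CT^\circ$ blocks, and each client spends expected energy at most $C\mathcal E^\circ/N$. It needs no reports and at most one oracle call per client per block.*

*(b) Let $T\le cT^\circ$, and suppose that*
$$Q\ge N(T+A),\qquad d\ge C\,(A+NT/A)\ln Q.\tag{4}$$
*Then every successful protocol with $T$ blocks has $\mathcal E\ge c\,\mathcal E^\circ$.*

As $q$ varies, the point $(T^\circ,\mathcal E^\circ)$ thus traces the optimal trade-off, up to constant factors on both axes. At high accuracy, $\epsilon\le G\sqrt\kappa/N$, we have
$$T^\circ=\frac{\beta\Delta}{\epsilon^2}\cdot\frac{\sqrt\kappa}{Nq},\qquad \mathcal E^\circ=\frac{\beta\Delta}{\epsilon^2}\cdot\frac{dN_0}{\sqrt{\tau\bar h}}.\tag{5}$$

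**Corollary 1** (Optimal training time)**.** *Assume (3) and $\epsilon\le G\sqrt\kappa/N$, and let (4) hold at $T=CT^\circ$. Require every client to satisfy the long-term power constraint $\frac1{dT}\mathbb E\sum_t\|X_t^n\|^2\le\bar P$, where $\bar P=N_0q/\tau$. Then the least number of blocks of a successful protocol is*
$$\Theta\Big(\frac{\beta\Delta}{\epsilon^2}\cdot\frac{N_0}{N\bar P\sqrt{\tau\bar h}}\Big).$$

*Proof.* By (5), the expression inside $\Theta$ equals $T^\circ$, and $\mathcal E^\circ=Nd\bar PT^\circ$. The protocol in (a), padded with idle blocks, meets the constraint in $O(T^\circ)$ blocks. A feasible protocol with $T<cT^\circ$ has energy below $c\mathcal E^\circ$, so by (b) it is not successful. □

**Remark 2.** *If client $n$ has gain $\mu_nh_t^n$ for a fixed path-loss factor $\mu_n$, rescaling $X_t^n$ gives Theorem 1 with that client's energy weighted by $\mu_n$.*

## III. Joint Client Sampling and Over-the-Air Aggregation

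Write $g^n=\nabla f_n(w)/N$ at the current model $w$. The server keeps a public reference vector $r^n$ for each client.

Suppose the references are kept within about $a\epsilon$ of the $g^n$. Per gradient step, and in units of $dN_0$, we will see that refreshing them costs about $1/(a\tau)$. Sending the remaining corrections over the air costs about $a/\bar h$. Balancing the two costs produces the square root in (5).

The algorithm builds on recursive gradient increments [14] with normalized steps [15], reference gradients [16], refinement through feedback [17], and fading-weighted analog aggregation [8].

### A. Two Transmission Subroutines

**AirSum**$(\{x_n\},B,s)$ uses $B$ blocks. Let $\alpha^2=dN_0/(Bs^2)$. In each block, client $n$ sends
$$X_t^n=\alpha\,\frac{\min\{h_t^n,\tau\}}{\bar h\sqrt{h_t^n}}\,x_n,$$
or zero if $h_t^n=0$. The server returns the average of $Y_t/\alpha$.

**Lemma 1.** *Given the past, AirSum returns an unbiased estimate of $\sum_nx_n$ with mean squared error at most $s^2+\frac\kappa B\sum_n\|x_n\|^2$. Client $n$ spends expected energy at most $dN_0\|x_n\|^2/(s^2\bar h)$.*

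*Proof.* The weights $\min\{h_t^n,\tau\}/\bar h$ are independent, with mean one and second moment at most $\kappa$. The averaged noise has mean square $dN_0/(B\alpha^2)=s^2$. The energy bound follows from $\min\{h,\tau\}^2/h\le\min\{h,\tau\}$. □

**Sample**$(s)$ uses $\lceil6/q\rceil$ blocks. Let $\alpha^2=dN_0/s^2$. In each block, a client is marked if its gain exceeds $\tau$. Ties at $\tau$ are broken at random so that clients are marked independently with probability exactly $q$. If client $n$ is the only marked client and has not yet uploaded in this call, it sends $\alpha(g^n-r^n)/\sqrt{h_t^n}$. The server then sets $r^n\leftarrow r^n+Y_t/\alpha$.

**Lemma 2.** *If $\mathbb E\|g^n-r^n\|^2\le8s^2$ before Sample$(s)$, then $\mathbb E\|g^n-r^n\|^2\le2s^2$ after it. Client $n$ spends expected energy at most $8dN_0/\tau$.*

*Proof.* In each block, client $n$ is the only marked client with probability $q(1-q)^{N-1}\ge q/e$. It therefore fails to upload with probability at most $e^{-6/e}<1/8$, independently of the past. After an upload, $r^n-g^n=Z_t/\alpha$ has mean square $s^2$. An upload costs at most $\alpha^2\|g^n-r^n\|^2/\tau$. □

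### B. The Algorithm

Let $K=\lceil aN\rceil$ and $B=\lceil a\kappa\rceil$. Sampling is *active* if $a<G/(N\epsilon)$, in which case $a=1/\sqrt\kappa$.

> **Algorithm 1:** SAMPLED REFERENCES WITH OVER-THE-AIR INCREMENTS
>
> 1. Set $w_0=0$ and $r^n=0$ for all $n$.
> 2. If sampling is active, let $j_0=\lceil\log_2(G/(Na\epsilon))\rceil$, and run Sample$(2^ja\epsilon)$ for $j=j_0,j_0-1,\dots,2$.
> 3. For $k=0,\dots,K\lceil A/K\rceil-1$, with $g_k^n=\nabla f_n(w_k)/N$:
>    - If $K$ divides $k$, start an epoch. Run Sample$(2a\epsilon)$ if sampling is active. Set $\hat g_k=\sum_nr^n+\text{AirSum}(\{g_k^n-r^n\},KB,\epsilon)$.
>    - Otherwise, set $\hat g_k=\hat g_{k-1}+\text{AirSum}(\{g_k^n-g_{k-1}^n\},B,\epsilon/\sqrt K)$.
>    - Set $w_{k+1}=w_k-(\epsilon/\beta)\,\hat g_k/\|\hat g_k\|$.
> 4. Output $\hat w=w_k$ for a uniformly random index $k$ of the loop.

### C. Proof of Theorem 1(a)

Condition (3) gives $\kappa\le N$ and $1\le aN\le G/\epsilon\le A$. Hence $K\le2aN$, and there are at most $3A$ steps and $3A/(aN)$ epochs. Since $j_0-1\le G/(Na\epsilon)\le A/(aN)$, there are at most $4A/(aN)$ calls to Sample.

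*References.* Smoothness gives $\|g_k^n-g_{k-1}^n\|\le\epsilon/N$. We claim that, at the first AirSum of every epoch,
$$\mathbb E\|g_k^n-r^n\|^2\le8a^2\epsilon^2.\tag{6}$$
If sampling is inactive, then $r^n=0$ and $\|g_k^n\|\le G/N=a\epsilon$.

If sampling is active, the hypothesis of Lemma 2 holds at the first call, where $s\ge G/N$. It is preserved when $s$ is halved, since $2s^2=8(s/2)^2$. It is also preserved between epochs, since $g^n$ moves by at most $K\epsilon/N\le s=2a\epsilon$ and $(\sqrt2+1)^2\le8$. This proves (6).

*Convergence.* By Lemma 1, (6), and $KB\ge a^2N\kappa$, the first estimate in an epoch has mean squared error at most $9\epsilon^2$. Each later AirSum adds a conditionally centered error, with mean square at most
$$\epsilon^2/K+\epsilon^2/(aN)\le3\epsilon^2/K.$$
Thus $\mathbb E\|\hat g_k-\nabla f(w_k)\|^2\le12\epsilon^2$ for every $k$. By smoothness,
$$f(w_{k+1})\le f(w_k)-\frac\epsilon\beta\Big(\|\nabla f(w_k)\|-2\|\hat g_k-\nabla f(w_k)\|-\frac\epsilon2\Big).$$
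Summing over the at least $A$ steps gives $\mathbb E\|\nabla f(\hat w)\|\le(1+2\sqrt{12}+\frac12)\epsilon\le9\epsilon$.

*Energy.* In one epoch, a client spends at most $8a^2dN_0/\bar h$ on the first AirSum and $4a^2dN_0/\bar h$ on all the others. Each call to Sample costs it at most $8dN_0/\tau=8a^2dN_0/\bar h$. Its total is at most $68\mathcal E^\circ/N$.

*Time.* Note that $\max\{1,a\kappa\}\le\min\{\sqrt\kappa,G/\epsilon\}$. AirSum therefore uses at most $6AB\le12T^\circ$ blocks. When sampling is active, $1/a=a\kappa$, so Sample uses at most $28A/(aNq)\le28T^\circ$ blocks.

Finally, run the algorithm with $\epsilon/18$ in place of $\epsilon$. It is then successful by Markov's inequality, and the quantities in (2) change only by constant factors. □

## IV. Lower Bound for All Protocols

We build a loss with a sequence of gates that must be opened in order. Opening a gate requires the sum of vectors held by many clients. We then show that every sufficiently large team of these clients must deliver a certain signal strength at most gates. Averaging over teams converts this into an energy bound.

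Hidden chains and random rotations are standard tools [12]. Threshold gates on a direction spread over many clients, and the counting of stages, appear in [13]. Splitting the receiver noise among clients is used in [10], and the product structure of transcripts is standard in communication complexity [18].

All constants in this section are universal. The constants $c,C$ of Theorem 1 are chosen last.

### A. A Gated Loss Function

Write $w=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Take orthonormal vectors $o_1,\dots,o_J\in\mathbb R^{d_1}$ and put $z_j=\langle o_j,x\rangle$.

Fix smooth non-decreasing functions on $\mathbb R$ with compactly supported derivatives, as follows:

- $\varphi=0$ on $(-\infty,1]$ and $\varphi=\pi/2$ on $[2,\infty)$. Let $\psi=\sin^2\varphi$.
- $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$.
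- $\Phi\ge0$, and $\Phi'\ge2$ on $[-1,1]$.
- $\Psi=0$ on $(-\infty,1/2]$. Its slope on $[1,2]$ is chosen below.

Define the weights and cutoffs
$$\omega_j=(1-\psi(z_j))\prod_{i<j}\psi(z_i),\qquad \xi_x=1-\psi(\|x\|/R_x),\qquad \xi_y=1-\psi(\|y\|/R_y).$$
Let $H_R(x)$ equal $\|x\|^2/2$ for $\|x\|\le R$ and $R\|x\|-R^2/2$ otherwise. For sequences $u=(u_j)_{j\le J}$ and $v=(v_j)_{j\le J}$ in $\mathbb R^{d_2}$, set
$$F_u^{\rm key}=-\xi_x\xi_y\sum_j\omega_j\langle u_j,y\rangle,$$
$$F_v^{\rm gate}=H_{R_x}(x)+H_{R_y}(y)-\xi_x\Big[\sum_j\Psi(z_j)+\xi_y\sum_j\omega_j\,\chi(\langle v_j,y\rangle)\,\Phi(z_j)\Big].$$
Note that $F_u^{\rm key}$ is linear in $u$.

**Lemma 3.** *One can choose $\Psi$, constants $R_y,C_0\ge1$, and $R_x\le C_0\sqrt J$ with the following properties. Let $1\le\|v_j\|\le2$ for all $j$, and let $F=F_v^{\rm key}+F_v^{\rm gate}$.*

*(i) The gradient norm and smoothness constant of $F_u^{\rm key}$ are at most $C_0\max_j\|u_j\|$. The function $F_v^{\rm gate}$ is $C_0$-smooth, with gradient norm at most $C_0\sqrt J$.*

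*(ii) $F(0)-\inf F\le C_0J$.*

*(iii) If $\|\nabla F(x,y)\|\le1/4$, then $\|x\|<R_x$ and $z_j>2$ for all $j$.*

*Proof.* Let $\partial$ denote differentiation in a unit direction, and consider the unit vector
$$\mathbf s=\bigotimes_{j=1}^J\big(\cos\varphi(z_j),\sin\varphi(z_j)\big).$$
Each factor is orthogonal to its own derivative. The terms of $\partial\mathbf s$ are therefore mutually orthogonal, and so are the mixed terms of $\partial^2\mathbf s$. Since $\sum_j(\partial z_j)^2\le1$, both $\|\partial\mathbf s\|$ and $\|\partial^2\mathbf s\|$ are $O(1)$. The $\omega_j$ are sums of squares of disjoint sets of coordinates of $\mathbf s$. Hence
$$\sum_j\omega_j\le1,\qquad\sum_j|\partial\omega_j|=O(1),\qquad\sum_j|\partial^2\omega_j|=O(1).\tag{7}$$

Put $V_j=\xi_y[\langle v_j,y\rangle+\chi(\langle v_j,y\rangle)\Phi(z_j)]$. The bracket is $O(R_y)$ on the support of $\xi_y$, and $\|\nabla\xi_y\|=O(1/R_y)$. So $\|\nabla_yV_j\|\le C_1$ uniformly in $R_y\ge1$. Choose $R_y=C_1+1$.

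By (7), the value, gradient, and Hessian of $W=\sum_j\omega_jV_j$ have norm at most a constant $C_2$. Choose $\Psi$ with $\Psi'\ge C_2+3$ on $[1,2]$.

The function $W_+=W+\sum_j\Psi(z_j)$ then has value $O(J)$, gradient $O(\sqrt J)$, and Hessian $O(1)$. The gradient and Hessian of $\xi_x$ are $O(1/R_x)$ and $O(1/R_x^2)$. So, uniformly in $R_x\ge\sqrt J$, the product $\xi_xW_+$ has Hessian $O(1)$ and gradient norm at most $C_3\sqrt J$. Choose $R_x=(C_3+1)\sqrt J$.

The same estimates apply to the key and gate parts separately, which gives (i). Since $F=H_{R_x}+H_{R_y}-\xi_xW_+$ and $F(0)=0$, we also get (ii).

For (iii), the choice of radii gives $\|\nabla F\|\ge1$ whenever $\|x\|\ge R_x$ or $\|y\|\ge R_y$. Near the given point, therefore, $F=\|w\|^2/2-W_+$. If $z_j\in[1,2]$, the derivative of $F$ along $o_j$ is at most $2-(C_2+3)+C_2=-1$. So every $z_j$ is below $1$ or above $2$.

Suppose that $j$ is the first index with $z_j<1$. Then $W=V_j$ locally, and $\nabla_yF=y-(1+\chi'\Phi)v_j$. It follows that
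$$\langle v_j,y\rangle\ge\|v_j\|^2-\|v_j\|/4\ge3/4,$$
so $\chi=1$. The derivative along $o_j$ is then $z_j-\Psi'(z_j)-\Phi'(z_j)\le-1$, a contradiction. □

### B. Distributing the Loss among Clients

Let $\rho=64R_y$ and $C_*=32\rho C_0$. For a parameter $\kappa'\in[\kappa,N]$, define
$$\nu=C_*\max\Big\{\sqrt{\kappa'},\frac{N\epsilon}G\Big\},\qquad J=\Big\lfloor\frac{A\nu}{4C_0C_*N}\Big\rfloor,\qquad\lambda=\frac{C_*\epsilon N}{\nu\beta},$$
$$m=\lceil8\nu^2/N\rceil,\qquad M=\lceil\nu^2/m^2\rceil,\qquad N_g=\lfloor N/(2m)\rfloor.$$
Theorem 1 uses $\kappa'=\kappa$, so that $\nu=C_*/a$. By (3), we have $2\le\nu\le N/16$ and $1\le J\le A$. Consequently $J=\Theta(A\nu/N)$, and
$$m\le\nu,\qquad\nu^2\le m^2M\le2\nu^2,\qquad M\le N/(4m)\le N_g.\tag{8}$$

Form $N_g$ disjoint *groups* of $m$ clients. The remaining $N_h\ge N/2$ clients are *helpers*. Draw the frame $(o_j)$ uniformly. Independently, draw *keys* $u_{i,j}$ and *targets* $v_j$ i.i.d. from $\gamma=\mathcal N(0,2I/d_2)$, for $i\le N_g$ and $j\le J$. Write $u_i=(u_{i,j})_j$, and put
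$$e_j=v_j-\frac\rho{\sqrt M}\sum_{i=1}^{N_g}u_{i,j}.$$
Assign the losses
$$f_n(w)=4\epsilon\lambda\cdot\begin{cases}\dfrac{N\rho}{m\sqrt M}\,F^{\rm key}_{u_i}(w/\lambda),&n\text{ in group }i,\\[3mm]\dfrac N{N_h}\big(F_v^{\rm gate}+F_e^{\rm key}\big)(w/\lambda),&n\text{ a helper.}\end{cases}$$
By linearity, $f=4\epsilon\lambda F(\cdot/\lambda)$.

Call the draw *valid* if $\|u_{i,j}\|\le2$, $\|\sum_iu_{i,j}\|\le2\sqrt{N_g}$, and $1\le\|v_j\|\le2$ for all $i,j$. By Gaussian norm concentration and (4), this has probability at least $0.99$.

A valid draw is an instance. Indeed, (8) gives $\|e_j\|\le4\rho\sqrt{N_g/M}\le2\rho N/\nu$. By Lemma 3, every $f_n$ then has smoothness constant at most $24\rho C_0\epsilon N/(\nu\lambda)\le\beta$. Its gradient norm is at most
$$8\epsilon C_0\sqrt J+16\rho C_0\epsilon N/\nu\le\tfrac12\sqrt{\beta\Delta}+\tfrac12G\le G.$$
The initial gap is at most $4\epsilon\lambda C_0J\le\Delta$.

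From now on, points are written in the rescaled coordinates $w/\lambda=(x,y)$.

### C. Gates Open in Order

For $0\le\ell\le J$, define the *level-$\ell$ losses* by setting $o_j=0$ for $j>\ell$. Inside $F_v^{\rm gate}$, also set $v_j=0$ for $j>\ell$. The level-$\ell$ loss of group $i$ depends only on $o_{\le\ell}$ and $u_{i,\le\ell+1}$. That of a helper depends only on $o_{\le\ell}$, $v_{\le\ell}$, and $e_{\le\ell+1}$.

The *ideal run* of a protocol starts at level $0$. A helper's query at level $\ell<J$ raises the level to $\ell+1$ if
$$\|y\|\le2R_y\quad\text{and}\quad\langle v_{\ell+1},y\rangle\ge1/4.\tag{9}$$
Each query is answered using the losses at the resulting level.

The run *frozen at $\ell$* is defined in the same way, except that its level never rises above $\ell$. A query or output made at level $\ell$ is *lucky* if $\|x\|\le2R_x$ and $|z_j|\ge1/2$ for some $j>\ell$.

**Lemma 4.** *With probability at least $0.99$, the ideal run contains no lucky point. In that case it coincides with the real run.*

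*Proof.* Consider a query at level $\ell$ that is not lucky. If $\|x\|>2R_x$, then $\xi_x$ vanishes nearby, and the losses at all levels agree there.

Otherwise, $\psi(z_j)$ and $\Psi(z_j)$ vanish nearby for all $j>\ell$. The true losses then agree locally with the level-$\ell$ losses, apart from the term containing $\xi_y\chi(\langle v_{\ell+1},y\rangle)\Phi(z_{\ell+1})$. Only helpers have this term, and it vanishes locally unless (9) holds. If (9) holds, the level-$(\ell+1)$ loss includes it. In every case the answer is correct.

The run frozen at $\ell$ depends on the frame only through $o_{\le\ell}$. Given these vectors, each later $o_j$ is uniform on the unit sphere of a $(d_1-\ell)$-dimensional space. For a point of this run with $\|x\|\le2R_x$, the spherical cap bound gives
$$\mathbb P(|z_j|\ge1/2)\le2\exp\big(-(d_1-J)/(32R_x^2)\big).$$
Every point that the ideal run produces at level $\ell$ also occurs in this frozen run. A union bound over at most $J^2(Q+1)$ cases finishes the proof, using $R_x^2=O(A)$ and (4). □

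### D. The Cost of One Gate

*Stage $\ell$* is the part of the ideal run spent at level $\ell<J$. Its blocks are those whose transmission step falls in it. It is *completed* if level $\ell+1$ is reached.

Call block $t$ *crowded* if $\sum_n\min\{h_t^n,\tau\}>3N\bar h$. Since $e^s\le1+(e-1)s$ on $[0,1]$, a Chernoff bound and (3) give
$$\mathbb P(\text{block }t\text{ is crowded})\le e^{(e-4)N/\kappa}\le q.\tag{10}$$

Let $U_t^i=\sum_{n\in\text{group }i}\sqrt{h_t^n}X_t^n$. Put $b_t^i=\|U_t^i\|$ if block $t$ is not crowded and no member of group $i$ has gain above $\tau$. Otherwise put $b_t^i=0$. A *team* $\mathcal S$ is a set of $M$ groups, and its *load* in block $t$ is
$$\Gamma_t(\mathcal S)=\Big(\sum_{i\in\mathcal S}b_t^i\Big)^2.$$

Let $T'=\lfloor10T/J\rfloor$, and let $\delta>0$ be a small constant fixed in Lemma 5. For suitable $c,C$, we have
$$mqT'\le\delta,\qquad3mT'\ln Q\le\delta d.\tag{11}$$
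To see this, note that $mT'=O(NT/A)\cdot m/\nu$. The second inequality follows from $m\le\nu$ and (4). The first follows from $T\le cT^\circ$ and
$$\min\Big\{\sqrt\kappa,\frac G\epsilon\Big\}\frac m\nu\le\min\Big\{\sqrt\kappa,\frac G\epsilon\Big\}\Big(\frac{8\nu}N+\frac1\nu\Big)\le8C_*+1.$$

A stage is *cheap for $\mathcal S$* if it is completed, has at most $T'$ blocks, and has total load at most $\delta MdN_0$.

We will use Talagrand's transport inequality [19]. It states that every probability law $P$ has a coupling $(\theta,\tilde\theta)$ with $\mathcal N(0,\sigma^2I)$ such that
$$\mathbb E\|\theta-\tilde\theta\|^2\le2\sigma^2D\big(P\,\|\,\mathcal N(0,\sigma^2I)\big),\tag{12}$$
where $D$ is relative entropy in nats.

**Lemma 5.** *For each fixed team $\mathcal S$ and each $\ell<J$, stage $\ell$ is cheap for $\mathcal S$ with probability at most $1/40$.*

*Proof.* Condition on the frame, the seed, the keys and targets of index at most $\ell$, and the run up to the query that starts stage $\ell$. If the stage never starts, there is nothing to prove. The keys and target of index $\ell+1$ still have their original law, as do the gains and noises not yet revealed. We drop the index $\ell+1$ and continue with the run frozen at $\ell$.

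*Step 1: Public and private parts.* Represent the target as $v=M^{-1/2}\sum_{i\in\mathcal S}\zeta_i$, where the $\zeta_i\sim\gamma$ are independent of each other and of the keys. For $i\in\mathcal S$, set
$$\eta_i=\frac{\zeta_i-\rho u_i}{\sqrt{1+\rho^2}},\qquad\theta_i=\frac{\rho\zeta_i+u_i}{\sqrt{1+\rho^2}}.$$
These are again independent with law $\gamma$. Writing $\bar\eta=M^{-1/2}\sum_{i\in\mathcal S}\eta_i$, and likewise $\bar\theta$, we have
$$v=\frac{\bar\eta+\rho\bar\theta}{\sqrt{1+\rho^2}}.\tag{13}$$

Condition further on all $\eta_i$, all keys outside $\mathcal S$, and all future gains. This fixes the helpers' vector $e$. Each $u_i$ with $i\in\mathcal S$ is now a function of $\theta_i$. Thus group $i\in\mathcal S$ has the single private input $\theta_i$, and no other client has any.

The *window* consists of the next $T'$ blocks to be transmitted. Call $i\in\mathcal S$ *exposed* if one of its members has gain above $\tau$ in the window, and *hidden* otherwise. Averaged over the gains, the expected number of exposed groups is at most $MmqT'\le\delta M$. By (10) and (11), the window contains a crowded block with probability at most $\delta$.

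*Step 2: A transcript with little information.* We define an augmented transcript $\Pi$, used only in the analysis. It begins with the $\theta_i$ of the exposed groups, and it contains all reports and channel outputs.

Before each transmission in the window, every hidden group also announces a number $\sigma_t^i$. This is $\|U_t^i\|$ rounded up to a positive multiple of $\varsigma=\sqrt{\delta dN_0/(MT')}$. If the result exceeds $2\sqrt{\delta MdN_0}$, the group announces "overflow" instead. An announcement has at most $2M\sqrt{T'}+1\le Q^2$ possible values.

We stop before the transmission if there is an overflow, or if the running total of $(\sum_i\sigma_t^i)^2$ exceeds $4\delta MdN_0$. Otherwise we stop after the computation step that follows the window, or when the protocol ends. If $T'=0$, there are no announcements or transmissions.

In each transmitted block, generate the noise as $Z_t=\sum_{i\text{ hidden}}Z_t^i$. The parts are independent Gaussians with variances $N_0\sigma_t^i/\sum_{i'}\sigma_t^{i'}$ per coordinate. Add each $Y_t^i=U_t^i+Z_t^i$ to $\Pi$. These vectors and the earlier transcript determine $Y_t$, and the law of the run is unchanged. If no group is hidden, no splitting is needed.

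Compare the law of the $Y_t^i$ with that of pure noise. Their conditional mutual information with the hidden inputs is at most the expectation of
$$\sum_i\frac{\|U_t^i\|^2\sum_{i'}\sigma_t^{i'}}{2N_0\sigma_t^i}\le\frac{(\sum_i\sigma_t^i)^2}{2N_0}.$$
By the stopping rule, these terms total at most $2\delta Md$. The team's reports and announcements contribute at most $3mMT'\ln Q\le\delta Md$, and all other reports are determined by the earlier transcript. The chain rule gives
$$I\big((\theta_i)_{i\text{ hidden}};\Pi\big)\le3\delta Md.\tag{14}$$

Suppose the stage is cheap and the window has no crowded block. Summing over the blocks of the stage,
$$\sum_t\Big(\sum_i\sigma_t^i\Big)^2\le2\delta MdN_0+2T'M^2\varsigma^2=4\delta MdN_0.$$
In that case a helper makes a query satisfying (9) before we stop. It remains to show that such a query is unlikely.

*Step 3: The sum stays unknown.* Each factor in the likelihood of $\Pi$ involves at most one $\theta_i$. Hence the $\theta_i$ are independent given $\Pi$. For the hidden groups, the expected relative entropies of their conditional laws from $\gamma$ sum to the left side of (14).

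Given $\Pi$, couple each $\theta_i$ with some $\tilde\theta_i\sim\gamma$, independently over $i$. For hidden groups use (12), with $\sigma^2=2/d_2\le6/d$. For exposed groups use an independent copy, so that $\mathbb E\|\theta_i-\tilde\theta_i\|^2=4$. Then $\tilde\theta=M^{-1/2}\sum_{i\in\mathcal S}\tilde\theta_i$ has law $\gamma$ and is independent of $\Pi$.

For $i\ne i'$, conditional independence gives
$$\mathbb E\langle\theta_i-\tilde\theta_i,\theta_{i'}-\tilde\theta_{i'}\rangle=\mathbb E\big\langle\mathbb E[\theta_i|\Pi],\mathbb E[\theta_{i'}|\Pi]\big\rangle=\mathbb E\langle\theta_i,\theta_{i'}\rangle=0.$$
Averaging also over the variables fixed in Step 1, we obtain
$$\mathbb E\|\bar\theta-\tilde\theta\|^2\le\frac1M\Big(\frac{12}d\cdot3\delta Md+4\delta M\Big)=40\delta.$$

By (13), every $y$ with $\|y\|\le2R_y$ satisfies
$$\langle v,y\rangle\le\frac{2R_y}\rho\|\bar\eta\|+2R_y\|\bar\theta-\tilde\theta\|+|\langle\tilde\theta,y\rangle|.$$
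Since $\rho=64R_y$, condition (9) requires one of three events:

- $\|\bar\eta\|>2$. This has probability $e^{-\Omega(d)}$.
- $\|\bar\theta-\tilde\theta\|\ge1/(32R_y)$. This has probability at most $40(32R_y)^2\delta$.
- $|\langle\tilde\theta,y\rangle|\ge1/8$ for some helper query with $\|y\|\le2R_y$. The helpers' queries are functions of $\Pi$, so this has probability at most $2Qe^{-\Omega(d)}$.

Add the probability $\delta$ of a crowded block. A small universal $\delta$, together with (4), makes the total at most $1/40$. □

### E. Proof of Theorem 1(b)

Fix a team $\mathcal S$. By Lemma 5 and Markov's inequality, fewer than $J/4$ stages are cheap with probability at least $0.9$. So with probability at least $1/4$, this happens, the draw is valid, the protocol succeeds, and no point is lucky.

On this event, Lemmas 3(iii) and 4 show that all $J$ stages are completed. At most $J/10$ of them have more than $T'$ blocks. At least $J/2$ therefore have load above $\delta MdN_0$. In the real run,
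$$\mathbb E\Big[\mathbf 1_{\rm valid}\sum_t\Gamma_t(\mathcal S)\Big]\ge\frac\delta8JMdN_0\qquad\text{for every team }\mathcal S.\tag{15}$$

The random instance does not depend on $\mathcal S$, so we may average (15) over a uniformly random team. Put $E_t=\sum_n\|X_t^n\|^2$. The definition of $b_t^i$ and the Cauchy–Schwarz inequality give $(\sum_{i=1}^{N_g}b_t^i)^2\le3N\bar hE_t$.

If $m=1$, then also $\sum_i(b_t^i)^2\le\tau E_t$, and $M\ge\nu^2\ge\kappa$. Hence
$$\mathbb E_{\mathcal S}\Gamma_t(\mathcal S)\le\frac M{N_g}\tau E_t+\Big(\frac M{N_g}\Big)^23N\bar hE_t\le4\Big(\frac M{N_g}\Big)^2N\bar hE_t.$$
The two middle terms correspond to multiuser diversity and to superposition.

If $m>1$, then $m\le16\nu^2/N$, so $M/N_g\ge2\nu^2/(mN)\ge1/8$. In this case we simply use $\Gamma_t(\mathcal S)\le3N\bar hE_t$.

In both cases, (8) yields
$$\mathbb E_{\mathcal S}\Gamma_t(\mathcal S)\le192\Big(\frac M{N_g}\Big)^2N\bar hE_t=O\Big(\frac{M\nu^2\bar h}N\Big)E_t.$$
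Combining this with (15), $J=\Theta(A\nu/N)$, and $\nu=C_*/a$, we conclude that
$$\mathcal E=\Omega\Big(\frac{JNdN_0}{\nu^2\bar h}\Big)=\Omega\Big(\frac{dN_0A\,a}{\bar h}\Big).\qquad\square$$

## V. Comparison with Benchmarks

### A. Orthogonal Uploads

Call a protocol *orthogonal* if, in each block, the public history assigns disjoint sets of channel uses to the clients. Section IV never uses the number of channel uses in a block, so a block may be a whole training round of any length. This class includes the time-division uploads of [4], [5], with any channel code and any sampling and power policy.

**Theorem 2.** *Under the hypotheses of Theorem 1(b), every successful orthogonal protocol has*
$$\mathcal E=\Omega\Big(\frac{dN_0A}\tau\min\Big\{\sqrt N,\frac G\epsilon\Big\}\Big)=\Omega\Big(\sqrt{N/\kappa}\ \mathcal E^\circ\Big).$$

*Proof.* Take $\kappa'=N$, and redefine the load as $\sum_{i\in\mathcal S}(b_t^i)^2$. In Step 2 of Lemma 5, let $Y_t^i$ be the part of $Y_t$ assigned to group $i$. No noise splitting is needed, and we replace $(\sum_i\sigma_t^i)^2$ by $\sum_i(\sigma_t^i)^2$ throughout. The rest of $Y_t$ carries no further information about the hidden inputs. The proof of (15) is otherwise unchanged.

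The new load is at most $\tau E_t$. Hence $\mathcal E=\Omega(JMdN_0/\tau)$. Here $m=\Theta(\nu^2/N)$ and $M=\Theta(N^2/\nu^2)$, so $JM=\Theta(AN/\nu)$. This is the first bound. The second follows from (2) and $\kappa\le N$. □

### B. Fading Scenarios

Consider the high-accuracy regime (5), with $q=1/N$ and $\mathbb Eh=1$. For each distribution below, the last condition in (3) holds when $N$ is large. The table gives orders of magnitude as $N$ grows with the distribution fixed.

| Channel | Diversity gain $\kappa$ | Optimal energy divided by $dN_0\beta\Delta/\epsilon^2$ |
|---|---|---|
| No fading | $1$ | $1$ |
| Rayleigh fading | $\ln N$ | $(\ln N)^{-1/2}$ |
| Log-normal, $\operatorname{Var}(\ln h)=\sigma^2$ | $e^{(1+o(1))\sigma\sqrt{2\ln N}}$ | $e^{-(1+o(1))\sigma\sqrt{(\ln N)/2}}$ |
| Pareto tail of index $\alpha>1$ | $N^{1/\alpha}$ | $N^{-1/(2\alpha)}$ |

Fading thus lowers the energy of training, by a factor that can be polynomial in $N$. At lower accuracy, $\epsilon\ge G\sqrt\kappa/N$, Algorithm 1 is order-optimal without sampling any client.

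## VI. Conclusion

We have determined the energy–time trade-off of non-convex wireless FL in the power-limited, many-client, high-dimensional regime. Channel-aware client sampling is part of an order-optimal design, in which it maintains reference gradients for over-the-air aggregation. Its value is the square root of the multiuser diversity gain. Coding, local training, and gradient-norm reports cannot improve this order in the worst case.

The analysis assumes equal data ratios, independent fading, and a free downlink. The algorithm needs $\tau$ and $\bar h$ and does not enforce a peak power limit. Sharp bounds for $q>1/N$, for $N<\kappa\ln(1/q)$, and for widely differing data ratios are not covered here.
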